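# A NOTE ON FIXED POINT DECONVOLUTION AT AND BEYOND THE CONTAMINATION LEVEL 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a density on $\mathbb R^d$ from data corrupted by an additive noise with known law $(1-\alpha)\delta+\alpha g$. Duval's fixed point estimator has a risk bound that does not involve $g$, but the bound requires $\alpha<1/2$ and grows like $(1-2\alpha)^{-1}$. We determine the best possible bound that does not involve $g$, simultaneously for all sample sizes and all $\alpha\in[0,1]$, over isotropic Besov balls and for $L_p$ losses on a cube. The result is exact up to constants outside a thin set of Besov and loss parameters, and up to logarithms on that set. At $\alpha=1/2$ the rate is still polynomial, with a new exponent. Above $1/2$ there is an irreducible error, which is an explicit power of $2\alpha-1$. Thresholding the increments of the fixed point iteration attains these rates adaptively, up to logarithms.

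**Keywords.** Density deconvolution. Minimax rates. Concentration functions.

**AMS Classification.** 62G07, 62C20, 62G20.

## 1. INTRODUCTION

### 1.1. Statistical setting

The data are
$$Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where all the $X_i$ and $\varepsilon_i$ are independent. The $X_i$ have an unknown density $f$ on $\mathbb R^d$, and the $\varepsilon_i$ have the known law
$$G=(1-\alpha)\delta+\alpha g,\qquad \alpha\in[0,1].$$
Here $\delta$ is the unit mass at the origin and $g$ is a density. Thus $Y_i$ has density $G\star f$. We assume that $f$ lies in a ball $\mathcal G(s,r,M)$ of the Besov space $\mathcal B^s_{r\infty}(\mathbb R^d)$, with $s>d/r$. The loss is the norm $\|\cdot\|_{p,D}$ of $L_p(D)$, where $D=[-\frac12,\frac12]^d$. Upper bounds extend to any compact set by covering it with translates of $D$.

The model goes back to Hesse [6]. For $\alpha<1/2$ and $p\ge r$, Duval [3, Theorem 1] bounds the risk of $K$ steps of a fixed point iteration by a multiple of
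$$\frac{1-(2\alpha)^{K+1}}{1-2\alpha}\Big(\frac{\log n}{n}\Big)^{a}+(2\alpha)^{K+1},\tag{1}$$
with one more logarithm in a boundary case. The exponent $a$ is that of direct density estimation [2].

Lepski and Willer [9, 10] give lower bounds and adaptive estimators over anisotropic classes, for losses on $\mathbb R^d$. Their upper bounds allow any $\alpha<1$, provided the Fourier transform of $G$ satisfies
$$\inf_{t\in\mathbb R^d}|\mathcal F[G](t)|>0,\tag{2}$$
and their constants depend on this infimum. The best lower bound on the infimum that holds for every $g$ is $(1-2\alpha)_+$. Using it amounts to a sample size $n(1-2\alpha)^2$, and it gives nothing when $\alpha\ge1/2$. Fixed noise laws whose Fourier transforms have zeros of a prescribed form are studied by Hall and Meister [5], Belomestny and Goldenshluger [1], and Goldenshluger and Kim [4].

The bound (1) needs no assumption on $g$. The best bound with this property is
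$$\mathcal R_n(\alpha)=\sup_g\ \inf_{\tilde f}\ \sup_{f\in\mathcal G(s,r,M)}\big(\mathbb E\|\tilde f-f\|_{p,D}^p\big)^{1/p},$$
where $g$ ranges over all densities and the estimator $\tilde f$ may use $G$. We compute the order of $\mathcal R_n(\alpha)$, with constants that depend neither on $n$ nor on $\alpha$. For example, take a Hölder ball ($r=\infty$), with $p=1$ or $d=1$, and put $\gamma=|1-2\alpha|$. Then
$$\mathcal R_n(\alpha)\asymp\min\Big\{(n\gamma^{3/2})^{-\frac{s}{2s+d}},\ (n\gamma)^{-\frac{s}{2s+d+1}},\ n^{-\frac{s}{4s+d+3}}\Big\}+(2\alpha-1)_+^{\frac{s}{2s+2}}.\tag{3}$$
Theorem 1 treats all Besov balls with $s>d/r$ and all $1\le p<\infty$. To our knowledge, neither the sharp dependence on $\alpha$ nor a rate uniform in $g$ for $\alpha\ge1/2$ was known.

### 1.2. Estimation strategy

Put $R=\delta-G=\alpha(\delta-g)$. All powers of measures are convolution powers. The iteration of [3] applies the map $F\mapsto G\star f+R\star F$, starting from $G\star f$. It produces the sums
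$$\sum_{k<K}R^k\star(G\star f)=f-R^K\star f.$$
This scheme is also known as van Cittert's iteration [15]; see Kaiser [8] for a recent use of such sums.

The bound (1) rests on the total variation estimate $\|R^k\|\le(2\alpha)^k$. We use a further property. For every $g$, the part of $R^k$ with frequencies of order at most $1/h$ is spread over a length of order at least $h\sqrt k$. This follows from the atom of $G$ and the Kolmogorov–Rogozin inequality. It reduces both the bias and the variance on $D$, even when the map is not a contraction. We therefore split the iteration dyadically in $h$ and in $k$, and estimate each piece separately.

## 2. ESTIMATION OF $f$

### 2.1. Preliminary on Besov spaces

Fix a real even Schwartz function $\Phi$ whose Fourier transform equals $1$ on $\{|t|\le1\}$ and vanishes outside $\{|t|\le2\}$. Put $\Phi_h=h^{-d}\Phi(\cdot/h)$. For dyadic $h\in\{1,\frac12,\frac14,\dots\}$, let $\varphi_1=\Phi$, $\varphi_h=\Phi_h-\Phi_{2h}$ if $h<1$, and $f_h=\varphi_h\star f$.

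The ball $\mathcal G=\mathcal G(s,r,M)$ consists of the densities with $\|f_h\|_r\le Mh^s$ for all dyadic $h$. Throughout,
$$1\le r\le\infty,\qquad s>d/r,\qquad 1\le p<\infty.$$
The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d,s,r,p,M,\Phi$.

Since $\varphi_h=\Phi_{h/2}\star\varphi_h$, Young's inequality gives $\|f_h\|_q\lesssim h^{s-d/r+d/q}$ for $q\ge r$. Hence $f=\sum_hf_h$ converges uniformly and $\|f\|_\infty\lesssim1$. Also, $f\in\mathcal G$ implies $G\star f\in\mathcal G$. We set
$$\tau=1-\frac1r,\qquad \theta=\frac{s}{s+(d-1)\tau},\qquad \beta=\min\Big\{\frac{s}{2(s+\tau)},\ \frac{s+(d-1)\tau/p}{2(s+d\tau)}\Big\}.$$

### 2.2. Construction of the estimator

*Approximation of the inverse.* The iteration converges at $\alpha=1/2$, uniformly in $g$.

**Proposition 1.** *For all $\alpha\in[0,1]$, all $g$, all $f\in\mathcal G$ and all $K\ge1$,*
$$\|R^K\star f\|_{p,D}\le\sum_h\|R^K\star f_h\|_{p,D}\lesssim(2\alpha)^KK^{-\beta},$$
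*with an additional factor $\log(2K)$ if $d\ge2$ and $p=1+\tau/s$.*

*The blocks.* Let $K_*$ be the largest power of two not exceeding $\min(n,1/\gamma)$. A block is a pair $(h,K)$ with $h\ge n^{-1/d}$ dyadic and $K\in\{0,1,2,4,\dots,K_*\}$. For $K<K_*$, put $K^+=\max(1,2K)$ and
$$\varrho_K=R^K-R^{K^+},\qquad w_{h,K}=\sum_{K\le k<K^+}R^k\star\varphi_h .$$
For the last block put $\varrho_{K_*}=R^{K_*}$. If $G$ has a convolution inverse with $\|G^{-1}\|\le n$, put $w_{h,K_*}=G^{-1}\star R^{K_*}\star\varphi_h$. Otherwise the last block is discarded, that is, estimated by zero.

The functions $u_{h,K}=\varrho_K\star f_h$ sum over $K$ to $f_h$. In each block that is not discarded, $u_{h,K}=w_{h,K}\star G\star f$. Hence
$$Z_{h,K}(x)=\frac1n\sum_{i=1}^n w_{h,K}(x-Y_i)$$
is unbiased for $u_{h,K}(x)$. We use thresholds based on empirical variances, as in [10, 13]. With $\ell=3p\log n$, they are
$$t_{h,K}(x)=\frac2n\Big(\ell\sum_{i=1}^nw_{h,K}(x-Y_i)^2\Big)^{1/2}+\frac{5\ell}{n}\|w_{h,K}\|_\infty .$$

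**Definition 1.** *The thresholded fixed point estimator is*
$$\widehat f=\sum_{h,K}Z_{h,K}\,\mathbf 1\{|Z_{h,K}|>2t_{h,K}\},$$
*where the sum runs over the blocks that are not discarded. It does not depend on $s$, $r$ or $M$.*

### 2.3. Upper and lower bounds

Write $\bar L=\max(1,L)$. Call a triple $z=(h,L,V)$ of positive numbers *admissible* if
$$h\le1,\qquad 1\le L/h\le\gamma^{-1/2},\qquad h^{d-1}L\le V\le\bar L.$$
To such a triple attach
$$\kappa=\frac Lh,\qquad v=\frac V{\bar L},\qquad B=\min\{\bar L^{-\theta},V^{-1}\},\qquad \lambda=\log\frac e{BV},\qquad S=\frac{\kappa^3}{nh^d},$$
and, for real $n>0$,
$$U_n(z)=v^{1/p}\min\big\{h^sV^{-1/r},\ B,\ (SB)^{1/2}\big\}.$$
In the lower bound, $z$ describes a perturbation carried by tubes of width $h$, length $L$ and total volume $V$, on a background of height $B$. The three terms limit its amplitude through smoothness, positivity and the sample size. Taking suprema over admissible triples, define
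$$\rho^\circ_n(\gamma)=\sup_zU_n(z),\qquad \rho_n(\gamma)=\sup_zU_{n/\lambda(z)}(z),\qquad \psi_n(\alpha)=\rho_n(\gamma)+(2\alpha-1)_+^\beta .$$

**Theorem 1.** *Let $M\ge M_0(d,s,r,\Phi)$. For all $n\ge3$ and all $\alpha\in[0,1]$,*
$$\psi_n(\alpha)\ \lesssim\ \mathcal R_n(\alpha)\ \lesssim\ (\log n)^{\iota}\,\psi_n(\alpha).$$
*Here $\iota=0$ in the following cases, which we call regular:*

*(a) $(d+3)/r\notin\{2s,(3-\theta)s\}$, and $p$ lies outside a finite set depending only on $(d,s,r)$;*

*(b) $r=\infty$, and either $p=1$ or $d=1$.*

*In all other cases $\iota=3$. The upper bound holds for every $M$.*

For given $d$ and $r$, condition (a) excludes at most two values of $s$. The next statements use the exponents
$$a_0=\frac s{2s+d},\qquad a_1=\frac{s-d/r+d/p}{2s-2d/r+d},\qquad a_2=\frac s{2s+d+3},$$
$$a_3=\frac{s-(d-1)/r+(d-1)/p}{2s-2(d-1)/r+d+3},\qquad a_4=\frac s{4s+(d+3)\tau},\qquad a_5=\frac{s+(d-1)\tau/p}{4(s+d\tau)}.$$
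The direct exponent in (1) is $a=\min(a_0,a_1)$. We put $a_*=\min_{0\le k\le5}a_k$.

**Theorem 2.** *The estimator of Definition 1 has the following properties.*

*(1) For all $n\ge3$ and all $\alpha\in[0,1]$,*
$$\sup_g\sup_{f\in\mathcal G}\big(\mathbb E\|\widehat f-f\|^p_{p,D}\big)^{1/p}\lesssim(\log n)^\iota\big[\rho^\circ_{n/\log n}(\gamma)+(2\alpha-1)_+^\beta\big]\le(\log n)^{\iota+1/2}\psi_n(\alpha).$$

*(2) Suppose that $G$ is fixed and satisfies condition (2) of Section 1.1. Then for large $n$ the maximal risk over $\mathcal G$ is at most $C_G(\log n/n)^a$, multiplied by $\log n$ if $r(2s+d)=dp$.*

The second part is not a new rate (compare [3, 10]). It shows that the same estimator keeps the rate of [3] for every noise satisfying (2).

## 3. DISCUSSION

### 3.1. Discussion on the rates of convergence

**Corollary 1.** *Let $M\ge M_0$. In the regular cases, uniformly in $n\ge3$ and $\alpha\in[\frac12,1]$,*
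$$\mathcal R_n(\alpha)\asymp\Big(\frac{\log n}n\Big)^{a_1}+n^{-a_2}+\mathbf 1_{\{d\ge2\}}\Big(\frac{\log n}n\Big)^{a_3}+n^{-a_4}+n^{-a_5}+(2\alpha-1)^\beta .$$
*In the other cases this holds up to a power of $\log n$.*

**Corollary 2.** *Let $M\ge M_0$. In case (b), formula (3) holds uniformly in $n\ge3$ and $\alpha\in[0,1]$.*

Remark 1 of [3] suggests that the fixed point map is of no use when $\alpha\ge1/2$. At $\alpha=1/2$ it gives the polynomial rate $n^{-a_*}$, up to logarithms, and no method does better uniformly in $g$. Since $a_4\le1/4$, this rate is never faster than $n^{-1/4}$, however smooth $f$ is. For $\alpha>1/2$, stopping after about $(2\alpha-1)^{-1}$ steps leaves an error $(2\alpha-1)^\beta$, which no method can reduce uniformly in $g$.

Below $1/2$, formula (3) has three regimes. The effective sample size is first $n\gamma^{3/2}$, rather than $n\gamma^2$. It then becomes $n\gamma$, with one extra dimension in the exponent. Finally the rate stops depending on $\gamma$. By comparison, (1) does not tend to zero once $\gamma\lesssim n^{-a}$.

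### 3.2. Scope of the results

The lower bound concerns the worst noise, and the density $g$ in its proof depends on $n$. This is unavoidable at $\alpha=1/2$, because each fixed density $g$ then satisfies (2). We do not determine the exact power of $\log n$ outside the regular cases, nor whether the logarithmic cost of adaptation in Theorem 2 is necessary.

## 4. PROOFS

### 4.1. Preliminary

For $L\ge h$, say that a function $\mu$ is *$(h,L)$-spread* if
$$\|\mu\|_1\lesssim1,\qquad\|\mu\|_\infty\lesssim\frac1{h^{d-1}L},\qquad\sup_y\int_{|x-y|\le b}|\mu(x)|\,dx\lesssim\frac bL\quad\text{for all }b\ge h.$$
This property is preserved by averaging and by convolution with a measure of total variation $\lesssim1$. Put $Q=(\delta-g)/2$, so that $R=2\alpha Q$.

We use the Kolmogorov–Rogozin inequality [14]. If a law on $\mathbb R$ gives mass at most $1-\eta$ to every closed interval of length $c$, then its $k$-th convolution power gives mass at most $C(k\eta)^{-1/2}$ to every such interval. The constant $C$ is absolute.

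**Lemma 1.** *For all $h>0$ and $k\ge0$, the functions $Q^k\star\Phi_h$ and $Q^k\star\Phi_{h/2}$ are $(h,h\sqrt{k\vee1})$-spread, with constants independent of $g$.*

*Proof.* The second assertion follows from the first, applied to $h/2$. The case $k=0$ is clear. By rescaling $g$ we may take $h=1$. The $L_1$ bound follows from $\|Q\|\le1$.

Put $\Psi=\Phi_{1/2}$, and choose $c\in(0,1]$ such that $\|\Psi-\Psi(\cdot-y)\|_1\le1/2$ whenever $|y|_\infty\le c$. Each function $F=Q^j\star\Phi$ satisfies $F=\Psi\star F$. Hence $\|F-F(\cdot-y)\|_1\le\frac12\|F\|_1$ for such $y$.

Suppose first that $g$ gives mass at most $1/2$ to $\{|y|_\infty>c\}$. Then
$$\|Q\star F\|_1\le\frac12\int\|F-F(\cdot-y)\|_1\,g(y)\,dy\le\frac34\|F\|_1,$$
so $\|Q^k\star\Phi\|_1\lesssim(3/4)^k\lesssim k^{-1/2}$.

Otherwise, $g$ gives mass at least $1/(2d)$ to $\{|y_i|>c\}$ for some $i$. Put $\Lambda=(\delta+g)/2$. An interval of length $c$ misses either $0$ or the complement of $[-c,c]$. Its mass under the $i$-th marginal of $\Lambda$ is therefore at most $1-1/(4d)$. By the Kolmogorov–Rogozin inequality, $\Lambda^k$ gives mass $\lesssim b/\sqrt k$ to every ball of radius $b\ge1$. Moreover $|Q^k\star\Phi|\le\Lambda^k\star|\Phi|$.

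The bound on balls thus holds in both cases. For the supremum norm, write $Q^k\star\Phi=\Psi\star(Q^k\star\Phi)$, split the integral into unit cubes, and use the rapid decay of $\Psi$. □

For $0<v\le1$ define the norm
$$\|F\|_{(v)}=\sup\Big\{\frac1v\int_E|F|:\ E\subset D,\ |E|=v\Big\}.$$
It is at most $v^{-1/q}\|F\|_{q,D}$ for all $q\in[1,\infty]$. It dominates $F^*(v)$, where $F^*$ is the decreasing rearrangement of $|F|$ on $D$. With $\mathbb V=\{2^{-i/2}:i\ge0\}$, we have
$$\|F\|_{p,D}\lesssim\sum_{v\in\mathbb V}v^{1/p}F^*(v)\le\sum_{v\in\mathbb V}v^{1/p}\|F\|_{(v)}.\tag{4}$$

Given a dyadic $h$, a length $L\ge h$ and $v\in(0,1]$, put $V=v\bar L$, $V_0=h^{d-1}L$, $v_0=V_0/\bar L$, and
$$B_0=\min\{\bar L^{-\theta},V_0^{-1}\},\qquad B_v=\min\{B_0,V^{-1}\},$$
$$\lambda_v=\log\frac e{B_vV},\qquad m_v=\min\{h^s(V\vee V_0)^{-1/r},B_v\}.$$
For $v\ge v_0$, $B_v$ and $\lambda_v$ are the quantities $B$ and $\lambda$ of Section 2.3.

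**Lemma 2.** *If $\mu$ is $(h,L)$-spread and $f\in\mathcal G$, then*
$$\||\mu|\star f\|_\infty\lesssim B_0,\qquad\||\mu|\star f\|_{(v)}\lesssim B_v,\qquad\|\mu\star f_h\|_{(v)}\lesssim m_v.$$

*Proof.* The integral of $|\mu|$ over a translate of $D$ is $\lesssim1/\bar L$. Hölder's inequality gives $(|\mu|\star|F|)^q\le\|\mu\|_1^{q-1}\,|\mu|\star|F|^q$. Hence, for $1\le q\le\infty$,
$$\||\mu|\star|F|\|_{q,D}\lesssim\bar L^{-1/q}\|F\|_q,\qquad\||\mu|\star|F|\|_\infty\lesssim V_0^{-1/q}\|F\|_q.\tag{5}$$

Next we show that $\||\mu|\star f\|_\infty\lesssim\bar L^{-\theta}$. For $L\le1$ this follows from $\|f\|_\infty\lesssim1$, so let $L>1$. For every $b>0$,
$$\||\mu|\star|\Phi_b|\|_\infty\lesssim(b^{d-1}L)^{-1}.$$
For $b\ge h$ this comes from the bound on balls, and for $b<h$ from the bound on $\|\mu\|_\infty$. For dyadic $b$, write $f=\Phi_b\star f+\sum_{b'<b}\Phi_{b'/2}\star f_{b'}$. Arguing as in (5),
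$$\||\mu|\star f\|_\infty\lesssim(b^{d-1}L)^{-1}+\sum_{b'<b}b'^{\,s}(b'^{\,d-1}L)^{-1/r}\lesssim(b^{d-1}L)^{-1}+b^s(b^{d-1}L)^{-1/r}.$$
The choice $b^{s+(d-1)\tau}\asymp L^{-\tau}$ makes both terms of order $L^{-\theta}$.

Together with (5) for $q=1$, this proves the first two assertions. For the third, apply (5) with $q=r$ to $f_h$, and apply the second assertion to the spread function $\mu\star\varphi_h$. □

### 4.2. Proof of Proposition 1

Put $\kappa=\sqrt K$ and $L=h\kappa$. Then $V\vee V_0\ge h\kappa\max(v,h^{d-1})$. Lemmas 1 and 2 and (4) give
$$\sum_h\|Q^K\star f_h\|_{p,D}\lesssim\sum_{v\in\mathbb V}v^{1/p}\sum_{h:\,h^{d-1}\le v}\min\big\{h^s(h\kappa v)^{-1/r},(h\kappa v)^{-1}\big\}.\tag{6}$$
The terms with $v<h^{d-1}$ have been absorbed, as a geometric series, into the term $v=h^{d-1}$.

The first entry of the minimum is an increasing power of $h$ and the second is a decreasing power. The inner sum is therefore bounded by a multiple of their value where they cross, namely $(\kappa v)^{-s/(s+\tau)}$. If $d=1$, only $v=1$ occurs, and we are done.

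If $d\ge2$, the inner sum is also $\lesssim\kappa^{-1/r}v^{(s-d/r)/(d-1)}$. Both bounds equal $\kappa^{-s/(s+d\tau)}$ at $v_1=\kappa^{-(d-1)\tau/(s+d\tau)}$. Use the first for $v\ge v_1$ and the second for $v<v_1$. Summing the two geometric series gives
$$\kappa^{-s/(s+\tau)}+v_1^{1/p}\kappa^{-s/(s+d\tau)}\asymp\kappa^{-2\beta}.$$
The only exception is $p=1+\tau/s$, when the first series has $O(\log(2K))$ equal terms. □

### 4.3. Study of the rate

We identify a triple with the point $(\log h,\log L,\log v)$ of $\mathbb R^3$. The admissible set is the union of two polyhedra $P_1$ and $P_2$. Both impose $h\le1$, $1\le\kappa\le\gamma^{-1/2}$ and $v\le1$. In addition, $P_1$ imposes $v\ge h^{d-1}$ and $P_2$ imposes $v\ge h^{d-1}L$. Put
$$A'=h^sV^{-1/r},\qquad A''=(SB)^{1/2},\qquad A=\min(A',B,A'').$$
Then $\log A$ is a minimum of finitely many affine functions, whose linear parts depend only on $(d,s,r)$. Note that $A'\le h^{s-d/r}$, and that $B=1$ when $L\le1$.

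**Lemma 3.** *For real $n\ge1$, $U_n$ attains its maximum on each $P_i$. Every maximiser satisfies $A'=A''\le B$. In the regular cases the maximiser on $P_i$ is unique.*

*Proof.* A maximum exists because $U_n\le\min(h^{s-d/r},\bar L^{-\theta})$ and $h^d\le v\le1$. Consider a maximiser, and let $t>1$ be close to $1$. All the moves below stay in $P_i$.

Suppose that $A<A'$. Divide $h$ and $L$ by $t$, keeping $v$ fixed. Then $A''$ increases strictly. So does $B$ if $L>1$, while $B=1>A$ if $L\le1$. Thus $U_n$ increases, a contradiction.

Suppose that $A<A''$ and $h<1$. Replace $(h,L,v)$ by $(th,\,t^{-d}L,\,1\wedge t^{d-1}v)$ if $\kappa>1$, and by $(th,\,tL,\,1\wedge t^dv)$ if $\kappa=1$. Since $s>d/r$, $A'$ increases strictly. So does $B$ if $L>1$, while $B=1>A'$ if $L\le1$. As $v$ does not decrease, this is again a contradiction.

If $h=1$, then $v=1$ and $\min(A',B)=1/L$. When $L>1$ and $A<A''$, decreasing $L$ improves the value. When $L=1$, we have $A=A''=n^{-1/2}$. Hence $A'=A''\le B$ at every maximiser.

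The maximisers correspond to a compact face of the polyhedron $\{(z,y):z\in P_i,\ y\le\log A(z)\}$. If there are several maximisers, this face has an edge. The direction of the edge belongs to a finite set depending only on $(d,s,r)$, and $p^{-1}\log v+\log A$ is constant along it.

If $v$ varies along the edge, its direction determines $p$. These values of $p$, together with $1+\tau/s$, form the finite set in (a).

If $v$ is constant along the edge, so are $A'$ and $A''$. On a subsegment where $L\le1$, this forces $h$ and $L$ to be constant, which is impossible. So there is a subsegment on which $L>1$ and $B$ is proportional to $L^{-\theta'}$, with $\theta'\in\{1,\theta\}$. The increments along it satisfy
$$s\,\Delta\log h=r^{-1}\Delta\log L,\qquad(d+3)\,\Delta\log h=(3-\theta')\,\Delta\log L.$$
This system has only the zero solution under (a), and also when $r=\infty$.

It remains to see that $v=1$ at every maximiser in case (b). If $d=1$, then $A$ does not depend on $v$, so this is clear. If $p=1$, replacing $v$ by $1$ multiplies $B$ by at least $v$, and so gives another maximiser. Since $A=A'=h^s$ at both points, $vh^s=h^s$. □

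**Lemma 4.** *For $n\ge1$ we have $\rho_n^\circ(\gamma)\ge n^{-a}$. If $\gamma\le n^{-2/3}$, then $\rho^\circ_n(\gamma)=n^{-a_*}$.*

*Proof.* First let $\gamma=0$, and use the coordinates $(x,l,y)=(\log\frac1h,\log L,\log V)$. Put
$$\mathbf z_0=(1,-1,0),\quad\mathbf z_1=(1,-1,-d),\quad\mathbf z_2=(1,0,0),\quad\mathbf z_3=(1,0,1-d),$$
$$\mathbf z_4=(\tau,s,s),\qquad\mathbf z_5=(\tau,s+(d-1)\tau,s).$$
The admissible points with $A'\le B$ form the union of the following cones.

- $\{-x\le l\le0,\ l-(d-1)x\le y\le0\}$, where $B=1$. It is generated by $\mathbf z_0,\mathbf z_1,\mathbf z_2,\mathbf z_3$.
- $\{l\ge0,\ \theta l\le y\le l,\ \tau y\le sx\}$, where $B=1/V$. It is generated by $\mathbf z_2,\mathbf z_4,\mathbf z_5$.
- For $d\ge2$, $\{l\ge0,\ l-(d-1)x\le y\le\theta l\}$, where $B=L^{-\theta}$. It is generated by $\mathbf z_2,\mathbf z_3,\mathbf z_5$.

In each case the omitted constraints hold at the generators, so they are redundant.

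The equation $A'=A''$, and the value of $U_n$ under it, read
$$\log n=(2s+d+3)x+3l+\frac{2y}r+\log B,\qquad-\log U_n=sx+\frac yr-\frac{y-l_+}p.$$
Both right-hand sides are linear on each cone, and the first is positive at every generator. The equation therefore cuts each cone in a compact polygon whose vertices lie on the generating rays. At the vertex on the ray of $\mathbf z_k$, substitution gives $U_n=n^{-a_k}$. By Lemma 3, $\rho^\circ_n(0)=n^{-a_*}$.

The vertices with $k=0,1$ have $\kappa=1$, so they are admissible for every $\gamma$. All vertices have $S\le B\le1$, hence $\kappa^3\le n$. They are thus all admissible when $\gamma\le n^{-2/3}$. □

Let $\mathcal Z$ be the set of triples $(h,L,v\bar L)$, where $(h,K)$ is a block, $L=h\sqrt{K\vee1}$, and $v\in\mathbb V$ satisfies $v\ge v_0$. These triples are admissible, and $v_0\in\mathbb V$.

**Lemma 5.** *For $n\ge3$,*
$$\sum_{z\in\mathcal Z}U_{n/\log n}(z)\lesssim(\log n)^\iota\rho^\circ_{n/\log n}(\gamma),\qquad\sum_{z\in\mathcal Z}U_{n/\lambda(z)}(z)\lesssim(\log n)^\iota\rho_n(\gamma).$$

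*Proof.* The set $\mathcal Z$ has $O(\log^3n)$ points, so only the regular cases need an argument. Fix $P_i$, and let $z_n$ be the maximiser of $U_n$ on it.

Hoffman's theorem [7] states that the distance from a point to the nonempty solution set of a finite system of linear inequalities is at most a constant times its largest violation of them. The constant depends only on the matrix of the system. Applied to the system defining the maximiser, it gives
$$U_n(z)\le e^{-c|z-z_n|}\,U_n(z_n),\qquad z\in P_i,\tag{7}$$
with $c>0$ independent of $n\ge1$ and $\gamma$. Since $\mathcal Z$ lies in a fixed lattice, the first bound follows.

At $z_n$ we have $S\le B$, hence $BV\ge Sh^d\ge1/n$. So $\lambda_*=\lambda(z_n)\le n$, and $n'=n/\lambda_*\ge1$. From $U_n\le U_{n'}\le\lambda_*^{1/2}U_n$ we get $U_{n'}(z_n)\ge\lambda_*^{-1/2}U_{n'}(z_{n'})$. By (7), $|z_n-z_{n'}|\lesssim\log\lambda_*$.

The function $\lambda$ is Lipschitz and at least $1$, so $\lambda(z_{n'})\asymp\lambda_*$. Consequently $U_{n'}(z_{n'})\lesssim\rho_n(\gamma)$, and
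$$U_{n/\lambda(z)}(z)\lesssim(1+|z-z_{n'}|)^{1/2}e^{-c|z-z_{n'}|}\,U_{n'}(z_{n'}),\qquad z\in P_i.\tag{8}$$
Summing over the lattice proves the second bound. □

### 4.4. Proof of Theorem 1: upper bound

*Reduction to tame blocks.* By Section 2.1 and Lemma 4, the omitted frequencies satisfy
$$\sum_{h<n^{-1/d}}\|f_h\|_{p,D}\lesssim n^{-s/d+(1/r-1/p)_+}\le n^{-a}\le\rho_n^\circ(\gamma).$$
An error $O(1/n)$ in each block is also negligible, since there are $O(\log^2n)$ blocks and $a<1/2$. Note that $(2\alpha)^k\le(1+\gamma)^k\le e$ for $k\le K_*$.

Call a block *tame* if $K<K_*$, or if $K=K_*$ and $1-2\alpha\ge1/n$. If some blocks are not tame, there are two possibilities. Either $\gamma<1/n$ and $K_*>n/2$, or $\alpha>1/2$ and $K_*>1/(2\gamma)$. Since $\beta\ge2\min(a_4,a_5)\ge a_*$, Proposition 1 and Lemma 4 give
$$\sum_{\text{not tame}}\|u_{h,K}\|_{p,D}\lesssim(\log n)^\iota\big[\rho_n^\circ(\gamma)+(2\alpha-1)_+^\beta\big].\tag{9}$$
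In this subsection we estimate those blocks by zero.

Fix a tame block and drop its indices. Put $\kappa=\sqrt{K\vee1}$ and $L=h\kappa$. By Lemma 1, both $\varrho_K\star\Phi_{h/2}$ and $\mu=\kappa^{-2}w$ are $(h,L)$-spread. For a tame last block this uses $G^{-1}=\sum_kR^k$ and $\|G^{-1}\|\le1/\gamma\le\min(n,2K_*)$.

Write $W=\|w\|_\infty$, $\sigma^2(x)=n^{-1}\mathbb E\,w(x-Y_1)^2$ and $\xi=Z-u$. Then $W\lesssim\kappa h^{-d}$ and $w^2\lesssim nS|\mu|$. Lemma 2, applied to $f$ and to $G\star f$, yields
$$\|u\|_{(v)}\lesssim m_v,\qquad W/n\lesssim S,\qquad\|\sigma^2\|_\infty\lesssim SB_0,\qquad\|\sigma^2\|_{(v)}\lesssim SB_v.\tag{10}$$
Since $\mu$ is spread, we also have
$$\sup_y\|w(\cdot-y)\|_{2,D}^2\lesssim nS/\bar L,\qquad\int_D\sigma^2\lesssim S/\bar L.\tag{11}$$

**Lemma 6.** *If $S\lambda_v\le B_v$, then $(\mathbb E\|\xi\|_{(v)}^p)^{1/p}\lesssim(SB_v\lambda_v)^{1/2}$.*

*Proof.* Suppose first that $V\ge1/B_0$, so that $B_v=1/V$. By (11), $\|\xi\|_{2,D}$ has mean $\lesssim(S/\bar L)^{1/2}$. Changing one observation changes it by $\lesssim(S/(n\bar L))^{1/2}$. The bounded differences inequality gives $(\mathbb E\|\xi\|_{2,D}^p)^{1/p}\lesssim(S/\bar L)^{1/2}$. Multiplying by $v^{-1/2}$ proves the claim.

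Suppose now that $V<1/B_0$, so that $B_v=B_0$. We use Rosenthal's inequality in the following form [12]. For independent centred variables $\zeta_i$ and $q\ge2$, with $C$ absolute,
$$\mathbb E\Big|\sum\zeta_i\Big|^q\le C^q\Big[q^{q/2}\Big(\sum\mathbb E\zeta_i^2\Big)^{q/2}+q^q\sum\mathbb E|\zeta_i|^q\Big].$$
Take $q=2p\lambda_v$, so that $qS\le2pB_0$. By (10),
$$\mathbb E|\xi(x)|^q\le C_1^q\,\sigma^2(x)\big[q^{q/2}(SB_0)^{q/2-1}+q^qS^{q-2}\big]\le C_2^q\,\sigma^2(x)\,q^{q/2}(SB_0)^{q/2-1}.$$
Integrating with (11) and dividing by $v$, we obtain
$$\mathbb E\|\xi\|_{(v)}^q\le C_3^q\,\frac{(qSB_0)^{q/2}}{B_0V}.$$
Since $1/(B_0V)\le e^q$ and $q\ge p$, the claim follows. □

*The estimator.* We fit each block by a minimum distance rule, in the spirit of Nemirovski [11]. Let $\mathbb V'=\{v\in\mathbb V:(SB_v\lambda_v)^{1/2}\le m_v\}$, and put
$$J(F)=\sum_{v\in\mathbb V'}v^{1/p}\|Z-F\|_{(v)}+\sum_{v\in\mathbb V\setminus\mathbb V'}v^{1/p}\|F\|_{(v)},\qquad F\in C(D).$$
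Let $\tilde u$ be the first element of a fixed dense sequence in $C(D)$ with $J(\tilde u)\le\inf J+1/n$. By (4) and the triangle inequality,
$$\|\tilde u-u\|_{p,D}\lesssim J(\tilde u)+J(u)\le2J(u)+1/n.$$
Lemma 6 applies on $\mathbb V'$, because $m_v\le B_v$. With (10) and Minkowski's inequality, it gives
$$\big(\mathbb E J(u)^p\big)^{1/p}\lesssim\sum_{v\in\mathbb V}v^{1/p}\min\{m_v,(SB_v\lambda_v)^{1/2}\}.$$
For $v\le v_0$, the quantities $m_v$ and $B_v$ are constant and $\lambda_v=\lambda_{v_0}+\log(v_0/v)$. These terms therefore sum to at most a constant times the term $v=v_0$. The terms with $v\ge v_0$ are the values $U_{n/\lambda(z)}(z)$ at the points of $\mathcal Z$ that belong to the block.

Let $\tilde f$ be the sum of the $\tilde u$ over the tame blocks. Lemma 5, (9) and $\rho^\circ_n\le\rho_n$ show that its risk is $\lesssim(\log n)^\iota\psi_n(\alpha)$. □

### 4.5. Proof of Theorem 1: lower bound

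Both constructions below use finitely many densities, and a probability measure $\nu$ in place of $g$. This is enough. Let $g$ be the convolution of $\nu$ with the uniform law on a small centred cube. As the cube shrinks, $\|(g-\nu)\star f\|_1\to0$ for each of these densities. For fixed $n$ the laws of the sample then converge in total variation, so lower bounds on testing errors carry over.

We use a standard estimate. If $b\le1$ and $\|\partial^kF\|_r\le Ab^{-|k|}$ for all $|k|\le\lfloor s\rfloor+1$, then
$$\sup_hh^{-s}\|\varphi_h\star F\|_r\le CAb^{-s}.\tag{12}$$
Indeed, $\|\varphi_h\star F\|_r\le CA\min\{1,(h/b)^{\lfloor s\rfloor+1}\}$. The resulting bounds on Besov norms will depend only on $(d,s,r,\Phi)$, and they define $M_0$.

Fix a smooth even function $\chi$ with values in $[0,1]$, supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. Let $\nu_h$ put mass $\frac12$ at each of the points $(\pm h,0,\dots,0)$. Placing perturbations near a zero of the noise transform, on a widely spread background, is an idea found in [1, 4, 5]. Here the noise is also tuned to the perturbation.

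*The term $\rho_n(\gamma)$.* Fix an admissible triple, take $\nu=\nu_h$, and put $A=\min\{h^sV^{-1/r},B,(SB\lambda)^{1/2}\}$. Define $b$ by $b^{d-1}\bar LB=1$. When $d=1$ this identity is automatic, and we take $b=1$.

We have $h\le b\le1$ and $B^\tau\le b^s$. This is clear if $L\le1$ or $d=1$, since then $b=1$. Otherwise, $1/L\le B\le1/(h^{d-1}L)$ gives the first claim. Moreover $B\le L^{-\theta}$ gives $b^{d-1}\ge L^{\theta-1}$, hence $b^s\ge L^{-\tau\theta}\ge B^\tau$.

Consider the density
$$f^0(x)=c_0B\,\chi\Big(\frac{x_1}{10\bar L}\Big)\prod_{i\ge2}\chi\Big(\frac{x_i}{2b}\Big),$$
where $c_0$ depends only on $d$ and $\chi$. By (12), its Besov norm is at most $CB^\tau b^{-s}\le C$.

The box $[-\frac{\bar L}2,\frac{\bar L}2]\times[-\frac b2,\frac b2]^{d-1}$ contains
$$N_0=\lfloor\bar L/L\rfloor\lfloor b/h\rfloor^{d-1}\asymp1/(BV_0)$$
nonoverlapping tubes with sides $L,h,\dots,h$. Let $\eta_1,\dots,\eta_{N_0}$ be the translates to their centres of
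$$\eta(x)=\sin(\pi x_1/h)\,\chi(x_1/L)\prod_{i\ge2}\chi(x_i/h).$$
Then $\int\eta_j=0$ and $\|\eta_j\|_{p,D}^p\gtrsim v_0$.

A shift by $\pm h$ changes the sign of the sine. So $G\star\eta$ is obtained from $\eta$ by replacing $\chi(y)$, where $y=x_1/L$, with
$$(1-2\alpha)\chi(y)-\frac\alpha2\big[\chi(y+\kappa^{-1})-2\chi(y)+\chi(y-\kappa^{-1})\big].$$
Since $\gamma\le\kappa^{-2}$, we get $|G\star\eta_j|\lesssim\kappa^{-2}$. The supports of these functions have volume at most $3V_0$, overlap at most three times, and lie where $G\star f^0=c_0B$.

Put $N=\min(N_0,\lfloor V/V_0\rfloor)\asymp V/V_0$, and form $N$ disjoint groups of $\lfloor N_0/N\rfloor$ tubes. Choosing one tube and one sign in each group defines a word of length $N$ over an alphabet of size $k=2\lfloor N_0/N\rfloor$. It also defines a vector $\omega\in\{-1,0,1\}^{N_0}$.

A Hamming ball of radius $N/8$ contains at most $2^{0.55N}k^{N/8}\le k^{3N/4}$ words. A greedy choice therefore gives a set $\Omega$ of words at mutual distance larger than $N/8$, with
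$$\log|\Omega|\ge\tfrac N4\log k\gtrsim N\lambda.$$

For a small constant $\epsilon\le\min(1,c_0)$, put $f^\omega=f^0+\epsilon A\sum_j\omega_j\eta_j$. These are densities, because $A\le B$. They belong to $\mathcal G$ by (12), because $AV^{1/r}\le h^s$. Their mutual distances in $L_p(D)$ are $\gtrsim\epsilon A(Nv_0)^{1/p}\asymp\epsilon Av^{1/p}$. The Kullback divergence between the laws of the sample under $f^\omega$ and under $f^0$ is at most
$$n\int\frac{(G\star f^\omega-G\star f^0)^2}{G\star f^0}\lesssim\frac{n\epsilon^2A^2\kappa^{-4}NV_0}B=\frac{\epsilon^2NA^2}{SB}\le\epsilon^2N\lambda.$$
For $\epsilon$ small enough, this is at most $\frac12\log|\Omega|$.

Let $\omega$ be uniform on $\Omega$, and let $H$ denote the binary entropy. By Fano's inequality, the error probability $P_e$ of any test satisfies $H(P_e)+P_e\log|\Omega|\ge\frac12\log|\Omega|$. As $|\Omega|\ge2$, $P_e$ is bounded below by an absolute constant. Hence $\mathcal R_n(\alpha)\gtrsim Av^{1/p}=U_{n/\lambda(z)}(z)$, and so $\mathcal R_n(\alpha)\gtrsim\rho_n(\gamma)$.

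*The term $(2\alpha-1)_+^\beta$.* Let $\alpha>1/2$. Put $\kappa=C_0\gamma^{-1/2}$, with $C_0\ge2$ a large constant. Let $h\le1$ and $L=\kappa h$. We first work on the real line, with a one-dimensional version of $\Phi$.

Fix a density $\Gamma$ with $\Gamma(x)\gtrsim(1+|x|)^{-2}$ whose Fourier transform is supported in $[-1,1]$. One may normalise the sum of $x^{-2}\sin^2(x/2)$ and its translate by $1$. All derivatives of $\Gamma$ are bounded and integrable. Put $\Gamma_L=L^{-1}\Gamma(\cdot/L)$ and $\zeta(x)=2\cos(\pi x/h)\Phi_L(x)$.

The transform $\mathcal F[\zeta]$ vanishes at $0$ and equals $1$ on $I=\{t:\ ||t|-\pi/h|\le1/L\}$. Moreover
$$|(\delta+\nu_h)\star\zeta(x)|\le|\Phi_L(x+h)-2\Phi_L(x)+\Phi_L(x-h)|\le C\kappa^{-2}\Gamma_L(x).$$
If $C_0^2\ge C$, the function
$$g_1=\Gamma_L-\frac{1-\alpha}\gamma(\delta+\nu_h)\star\zeta$$
is therefore a density. Define the probability measure $\nu$ by $\alpha\nu=(1-\alpha)\nu_h+\gamma g_1$. On $I$, the transform of $(1-\alpha)\delta+\alpha\nu$ equals $\gamma\mathcal F[\Gamma_L]$, which is zero.

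Place $\nu$ on the first coordinate axis of $\mathbb R^d$. For $b\in[h,1]$ consider the densities
$$f^\pm(x)=\Gamma_L(x_1)\big(1\pm\cos(\pi x_1/h)\big)\prod_{i\ge2}\frac{\chi(x_i/b)}{b\int\chi}.$$
In the first variable, their difference has its spectrum in $I$. Hence $G\star f^+=G\star f^-$. By (12), their Besov norms are at most $Ch^{-s}(Lb^{d-1})^{-\tau}$. When $L\ge1$,
$$\|f^+-f^-\|_{p,D}\gtrsim\frac{b^{(d-1)/p}}{Lb^{d-1}}.$$

Take either $b=1$ and $h=\kappa^{-\tau/(s+\tau)}$, or $b=h=\kappa^{-\tau/(s+d\tau)}$. In both cases $L\ge1$ and $h^{-s}(Lb^{d-1})^{-\tau}=1$. The two choices give separations of order at least $\kappa^{-s/(s+\tau)}$ and $\kappa^{-(s+(d-1)\tau/p)/(s+d\tau)}$. The larger of these is $\kappa^{-2\beta}\asymp\gamma^\beta$. Since $f^+$ and $f^-$ generate the same observations, $\mathcal R_n(\alpha)\gtrsim\gamma^\beta$. This completes the proof of Theorem 1. □

### 4.6. Proof of Theorem 2

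Fix $x\in D$ and a block that is not discarded. Keep the notation $W$ and $\sigma$, and put $\hat\sigma^2=n^{-2}\sum_iw(x-Y_i)^2$. Apply Bernstein's inequality to the variables $w(x-Y_i)$ and to their squares. With probability at least $1-4e^{-\ell}$,
$$|Z-u|\le\sigma\sqrt{2\ell}+\frac{2W\ell}n,\qquad|\hat\sigma^2-\sigma^2|\le\frac{\sigma^2}2+\frac{2W^2\ell}{n^2}.$$
On this event, $|Z-u|\le t\lesssim\sigma\sqrt\ell+W\ell/n$. The thresholded block $\hat u=Z\mathbf 1\{|Z|>2t\}$ then satisfies $|\hat u-u|\le3\min(|u|,t)$.

Off this event, $|\hat u-u|\le2W\lesssim n^2$. Since $e^{-\ell/p}=n^{-3}$,
$$\big(\mathbb E\|\hat u-u\|_{p,D}^p\big)^{1/p}\lesssim\|F\|_{p,D}+\frac1n,\qquad F=\min\Big\{|u|,\ \sigma\sqrt\ell+\frac{W\ell}n\Big\}.\tag{13}$$

*Proof of part (1).* The blocks that are not tame are covered by (9), whether or not they are discarded, because $F\le|u|$. For a tame block put $S'=S\log n$. By (10),
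$$F^*(v)\lesssim\min\{m_v,(S'B_v)^{1/2}+S'\}\lesssim\min\{m_v,(S'B_v)^{1/2}\}.$$
The last step is clear if $S'\le B_v$. If $S'>B_v$, it follows from $m_v\le B_v\le(S'B_v)^{1/2}$.

Insert this bound in (4). The terms with $v<v_0$ form a geometric series, and the others are the values $U_{n/\log n}(z)$ for $z\in\mathcal Z$. Lemma 5 and the reduction of Section 4.4 give the first inequality. The second follows from $U_{n/\log n}\le(\log n)^{1/2}U_n$.

*Proof of part (2).* By (2), the Riemann–Lebesgue lemma and Wiener's lemma, $G$ is invertible in the algebra $\mathbb C\delta+L_1(\mathbb R^d)$. For $n\ge\|G^{-1}\|$ no block is discarded, and $w=G^{-1}\star\varrho_K\star\varphi_h$ in every block.

We claim that $\sum_K\|\varrho_K\|\le C_G$. If $\alpha\ne1/2$, the sum has a bounded number of bounded terms. If $\alpha=1/2$, the spectral radius of $R$ is $\frac12\sup|1-\mathcal F[g]|$. This is less than $1$, because $\mathcal F[g]$ is continuous, never equals $-1$, and vanishes at infinity. So $\|R^k\|$ decays geometrically, which proves the claim.

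Put $t_h=(\log n/(nh^d))^{1/2}$. By Young's inequality, the function $F$ in (13) satisfies
$$\|F\|_r\le C_G\|\varrho_K\|h^s,\qquad\|F\|_\infty\le C_G\|\varrho_K\|\min\{h^{s-d/r},t_h\}.$$
If $p\le r$, it remains to sum $\min(h^s,t_h)$ over $h$, which gives $(\log n/n)^{a_0}$. If $p>r$, interpolation reduces the problem to summing
$$\min\big\{t_h,\ h^{sr/p}t_h^{1-r/p},\ h^{s-d/r+d/p}\big\}.$$
Use the first term for $h\ge(\log n/n)^{1/(2s+d)}$, the third for $h\le(\log n/n)^{1/(2s-2d/r+d)}$, and the second in between. The values at the two breakpoints are $(\log n/n)^{a_0}$ and $(\log n/n)^{a_1}$. The three sums are geometric and dominated by these values, except that the middle one has $O(\log n)$ equal terms when $r(2s+d)=dp$. □

### 4.7. Proofs of the corollaries

*Proof of Corollary 1.* The two bounds used for the inner sum in (6) also hold for a single term with real $h$ and $v$. They show that $v^{1/p}\min(h^sV^{-1/r},V^{-1})\lesssim\kappa^{-2\beta}$ for every triple that is admissible when $\gamma=0$. Triples with $\kappa>\gamma^{-1/2}$ thus contribute $\lesssim\gamma^\beta$. Hence $\psi_n(\alpha)\asymp\rho_n(0)+\gamma^\beta$ for $\alpha\ge1/2$.

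At the vertices of Lemma 4, $\lambda\asymp\log n$ on the ray of $\mathbf z_1$, and on the ray of $\mathbf z_3$ when $d\ge2$. At the other vertices $\lambda=1$. Evaluate $U_{n/\lambda}$ at the vertices, computed with sample size $n/\log n$ in the first case and $n$ in the second. This gives the stated lower bound on $\rho_n(0)$.

In the regular cases, (8) bounds the supremum over $P_i$ by a multiple of $\max_{P_i}U_{n/\lambda(z_n)}$. When $\gamma=0$ the maximisation is homogeneous in $\log n$, so $\max_{P_i}U_n=n^{-b_i}$ for some $b_i\ge a_*$. If $b_i>a_*$, the contribution of $P_i$ is negligible, since $\lambda(z_n)\le1+\log n$.

If $b_i=a_*$, then $z_n$ is a global maximiser. There are at most two global maximisers, so $z_n$ is a vertex of one of the polygons of Lemma 4. The contribution of $P_i$ is then bounded by a multiple of the corresponding term in the statement. Note that $a_0>a_2$, and that $a_3=a_2$ when $d=1$.

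In the other cases, use $BV\ge h^d$. If $\lambda>C\log n$ with $C$ large, then $U_{n/\lambda}\le h^{s-d/r}\le n^{-1/2}$. Hence $n^{-a_*}\le\rho_n(0)\lesssim(\log n)^{1/2}n^{-a_*}$. □

*Proof of Corollary 2.* The proof of Lemma 3 shows that the maximisers have $v=1$, hence $B=1/\bar L$ and $\lambda=1$. By (8), $\rho_n\asymp\rho^\circ_n$. By Lemma 3, $\rho_n^\circ$ is the largest value of $h^s$ for which some $L\in[h,h\gamma^{-1/2}]$ satisfies
$$\bar L\le h^{-s},\qquad nh^{2s+d+3}\le\min(L^3,L^2).$$
The best choice is $L=\min(h\gamma^{-1/2},h^{-s})$. The condition becomes
$$n\gamma^{3/2}h^{2s+d}\le1,\qquad n\gamma h^{2s+d+1}\le1,\qquad nh^{4s+d+3}\le1.$$
Since $\beta=s/(2s+2)$ in case (b), this is (3). □
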